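\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algcompatible}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Exact Cache-Size Exponents for Scalar Linear Delivery over Small Fields in Decentralized Coded File Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized coded file caching, each of $K$ caches stores a uniformly random fraction $q$ of a library of $N$ files, and no file is split. Saberali, Lampe and Blake proposed matching and clique cover deliveries for this placement. In this paper, we determine for which small caches such deliveries can be improved by sending other linear combinations of entire files. We assume uniform requests, $N/K\to\infty$, $q=K^{-\alpha+o(1)}$, and coefficients from a field of order $K^{o(1)}$, which includes XOR coding. We show that matching is asymptotically optimal for $2/5\le\alpha<1/2$ and suboptimal for every $\alpha<2/5$, although cliques of size three are of no help while $\alpha>1/3$. More generally, for every integer $g\ge2$, the optimal coding gain tends to $g$ for $g/(g^2+g-1)\le\alpha<1/g$, and it exceeds $g$ for smaller $\alpha$. The improvement comes from chains of overlapping messages. We also find the exact exponent at which each gain $g+1/k$, $k=1,2,\ldots$, becomes achievable. The previously published converses determine the gain only up to a constant factor.
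\end{abstract}

\begin{IEEEkeywords}
Clique cover, coded file caching, index coding, minrank, random digraphs.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Coded caching lowers the load of a broadcast link by letting one message serve several caches, each of which cancels the unwanted terms with its stored content \cite{MN1,MN2}. The largest gains need every file to be divided into very many subfiles. It is therefore useful to know precisely what coding can achieve when files are kept whole and caches are filled without coordination.

\subsection{Preliminaries}
Saberali, Lampe and Blake \cite{SLB} studied this setting under the name Coded File Caching (CFC). Each of $K$ caches stores $M$ of the $N$ files at random, and we write $q=M/N$. They proposed two delivery algorithms. The first greedily covers the side information graph with cliques and sends one XOR per clique. The second is intended for small $q$ and uses only cliques of sizes one and two, that is, a matching. Their reason for this restriction is that larger cliques are rare when $q$ is small.

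Once the requests are known, delivery is an index coding problem on a directed graph. The least number of linear combinations of entire files that solves it is the minrank of that graph \cite{BBJK}. A linear code need not be built from cliques. Hence, the scarcity of large cliques does not by itself show that matching is the right choice.

\subsection{Motivation and Related Works}
Reference \cite{SLB} estimates the rates of its algorithms and gives no converse for CFC. For random placement with finite file size, limits on clique cover delivery were proved in \cite{SJTLD}, and other delivery algorithms were proposed in \cite{WTP}. The schemes in \cite{JCLC,STD} reduce the number of subfiles by changing the placement.

The strongest converses that we know for general linear delivery come from the study of random graphs. Improving on \cite{HL}, Golovnev, Regev and Weinstein \cite{GRW} proved that a random digraph with edge probability $1/K\le q\le1/2$ has minrank $\Theta(K\log(1/q)/\log K)$ over fields of polynomial size. Alon, Balla, Gishboliner, Mond and Mousset \cite{ABGMM} extended this to all fields, and asked how close the minrank really is to the clique cover number. For $q=K^{-\alpha}$, these results say that the coding gain is $\Theta(1/\alpha)$. Since the gain is itself a constant in this regime, they do not decide whether matching or clique cover is optimal.

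\subsection{Contributions}
In this paper, we keep the placement of \cite{SLB} and let $q=K^{-\alpha+o(1)}$ and $N/K\to\infty$. The server may send any linear combinations of entire files over a field of order $K^{o(1)}$. For $g\ge1$ and $0\le y\le1$, define
\begin{equation}\label{eq:alpha}
\alpha_g(y)=\frac{g}{g^2+g-1+y}.
\end{equation}
We give a delivery that achieves gain $g+1/k$ when $\alpha<\alpha_g(1/k)$, for positive integers $g$ and $k$. Our main contribution is a converse with the same exponents: for integers $g\ge2$, the gain is asymptotically at most $g+y$ when $\alpha>\alpha_g(y)$.

It follows that the optimal gain is constant over polynomially long ranges of cache sizes. In particular, the online matching of \cite{SLB} is asymptotically optimal in this class for $2/5\le\alpha<1/2$, and the exponent $2/5$ cannot be lowered. For $1/3<\alpha<2/5$, every clique cover is suboptimal by a constant factor.

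Section~\ref{sec:alg} describes the model and the new delivery. Section~\ref{sec:ana} states the bounds, Section~\ref{sec:cmp} compares them with clique cover delivery, and Section~\ref{sec:con} concludes. The main proofs are in the appendices.

\section{Placement and Delivery Algorithms}\label{sec:alg}
\subsection{Problem Setup}
A server holds $N$ files and reaches $K$ caches over a noiseless broadcast link. Files are strings of equal length over a finite field $\F$. The caches request files independently and uniformly at random, and $X_i$ denotes the file requested by cache $i$. Throughout the paper, $\alpha\in(0,1)$ is fixed, $K\to\infty$, and
\begin{equation}\label{eq:regime}
N/K\to\infty,\qquad q=M/N=K^{-\alpha+o(1)},\qquad |\F|=K^{o(1)}.
\end{equation}

\begin{definition}
A \emph{scalar linear delivery} of rate $R$ consists of $R$ linear combinations of entire files, with coefficients in $\F$, from which every cache can recover its request with the help of its stored files. The coefficients are known to all caches and may depend arbitrarily on the placement and the requests. The least such $R$ is denoted by $R^*$.
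\end{definition}
Uncoded delivery has expected rate $(1-o(1))K$ under \eqref{eq:regime}. We therefore call $K/\E(R)$ the \emph{gain} of a delivery.

\subsection{Placement}
We use \cite[Algorithm~1]{SLB}: each cache independently stores a uniformly random set of $M$ entire files. The side information digraph $\mathcal D$ has an edge $(i,j)$, $i\ne j$, if cache $i$ stores $X_j$. Cache $i$ is \emph{looped} if it stores $X_i$. A \emph{clique} is a set of caches with both edges between every two of them.

\subsection{Delivery}
\begin{definition}
Let $g,k\ge1$. Label $gk+1$ distinct caches by $0,1,\ldots,gk$, and call $\{g(t-1)+1,\ldots,gt\}$ block $t$, for $1\le t\le k$. These caches form a \emph{$(g,k)$-chain} if
\begin{itemize}
\item[(i)] every cache in block $t$ has edges to the other caches of its block and to cache $g(t-1)$;
\item[(ii)] cache $0$ has edges to all caches in $\{1,\ldots,gk\}\setminus\{g,2g,\ldots,(k-1)g\}$.
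\end{itemize}
\end{definition}
A chain requires $(g^2+g-1)k+1$ edges and is served by the $k$ messages
\begin{equation}\label{eq:msg}
Y_t=X_{g(t-1)}+X_{g(t-1)+1}+\cdots+X_{gt},\qquad 1\le t\le k.
\end{equation}
The caches of block $t$ decode from $Y_t$. Cache $0$ decodes from $Y_1-Y_2+Y_3-\cdots$, in which $X_g,X_{2g},\ldots,X_{(k-1)g}$ cancel. For example, a $(2,2)$-chain over $\F_2$ serves five caches with $X_0\oplus X_1\oplus X_2$ and $X_2\oplus X_3\oplus X_4$, and needs no clique of size three.

A $(g,1)$-chain is a clique of size $g+1$, and a $(1,k)$-chain gives the familiar cycle code \cite{NTZ}. Codes that generalize both cycles and cliques were studied in \cite{TOJ}. Chains are an elementary code of this kind, and their interest here lies in how few edges they require. Algorithm~\ref{alg:chain} packs them greedily and runs in polynomial time for fixed $g$ and $k$.

\begin{algorithm}[t]
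\caption{Greedy Chain Delivery}\label{alg:chain}
\begin{algorithmic}[1]
\REQUIRE $\mathcal D$, integers $g,k\ge1$
\STATE $Q\leftarrow$ set of unlooped caches
\WHILE{$Q$ contains a $(g,k)$-chain}
\STATE Send the messages \eqref{eq:msg} of that chain and remove its caches from $Q$
\ENDWHILE
\STATE Send $X_i$ for each $i\in Q$
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:ana}
\subsection{Overview of the Counting Method}
As in \cite{GRW}, the converse shows that a short code would force $\mathcal D$ to contain an edge set with a very short description. A given set of $e$ edges is present with probability at most $q^e$. It is thus enough to describe such a set by naming fewer than $(\alpha-c)e$ caches, for a constant $c>0$.

Let $B$ be a basis of least total Hamming weight for the space spanned by the decoding vectors of the caches. Describing a matrix through sparse bases is the idea of \cite{GRW}. Listing $B$ names about $e/g$ caches when the gain is close to $g$, which is too many when $\alpha<1/g$.

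The additional saving comes from the gain being strictly larger than $g$. The decoding vectors then contain $g$ disjoint bases and a surplus. Starting from the surplus and using basis exchanges, we place almost every vector of $B$ in a linear relation with vectors that are already described. A relation with few new vectors forces their supports to overlap, and this is where \eqref{eq:alpha} arises. Relations with many new vectors act instead as parity checks on the columns, which also shortens the description.

\subsection{Statistical Properties of the Side Information Digraph}
The edges of $\mathcal D$ are dependent. The following comparison with independent edges is all that we need.

\begin{proposition}\label{pr:model}
Let $U_0$ be the set of caches whose requested file is requested by no other cache. The expected number of caches that are looped or lie outside $U_0$ is $o(K)$. Moreover, conditionally on the requests:
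\begin{itemize}
\item[(a)] any given set of $e$ edges within $U_0$ is present with probability at most $q^e$;
\item[(b)] under a suitable coupling, $\mathcal D$ contains with probability $1-o(1)$ a random digraph on $U_0$ whose edges are independent and have probability $q/2$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:model}.
\end{IEEEproof}

\subsection{Analysis of the Expected Rate}
\begin{theorem}\label{th:ach}
Assume \eqref{eq:regime}, and let $g,k\ge1$ be integers. If $\alpha<\alpha_g(1/k)$, then for every $\varepsilon>0$, with probability $1-o(1)$, every set of at least $\varepsilon K$ caches in $U_0$ contains a $(g,k)$-chain. Consequently, the expected rate of Algorithm~\ref{alg:chain} is at most
\[
(1+o(1))\,\frac{K}{g+1/k}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

\begin{theorem}\label{th:con}
Assume \eqref{eq:regime}, let $g\ge2$ be an integer, and let $0\le y\le1$. If $\alpha>\alpha_g(y)$, then the optimal scalar linear delivery satisfies
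\[
\E(R^*)\ge(1-o(1))\,\frac{K}{g+y}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:lem} and~\ref{app:con}.
\end{IEEEproof}

The two theorems combine to give the following thresholds.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:regime}, and let $g\ge2$ and $k\ge1$ be integers.
\begin{itemize}
\item[(a)] If $g/(g^2+g-1)\le\alpha<1/g$, then $\E(R^*)/K\to1/g$.
\item[(b)] If $\alpha<g/(g^2+g-1)$, then $\limsup\E(R^*)/K<1/g$.
\item[(c)] Scalar linear delivery asymptotically achieves the gain $g+1/k$ if $\alpha<\alpha_g(1/k)$, and does not if $\alpha>\alpha_g(1/k)$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
For (a), use $(g-1,1)$-chains, for which $\alpha_{g-1}(1)=1/g$, and let $y\downarrow0$ in Theorem~\ref{th:con}. For (b), use $(g,k)$-chains with $k$ large. For (c), use Theorem~\ref{th:ach}, and Theorem~\ref{th:con} with $y$ slightly below $1/k$.
\end{IEEEproof}

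\begin{corollary}\label{cor:match}
Assume \eqref{eq:regime} and $\alpha<1/2$. The online matching delivery of \cite{SLB} has expected rate $(1+o(1))\E(R^*)$ if and only if $\alpha\ge2/5$.
\end{corollary}
\begin{IEEEproof}
That algorithm produces a maximal matching of the unlooped caches, so the unmatched ones contain no $(1,1)$-chain. By Theorem~\ref{th:ach} and Proposition~\ref{pr:model}, its expected rate is $(1+o(1))K/2$. Now apply Corollary~\ref{cor:main} with $g=2$.
\end{IEEEproof}

\begin{remark}
The proofs use only the properties in Proposition~\ref{pr:model}. Hence, Corollary~\ref{cor:main} also holds for the minrank over $\F$ of a digraph with independent edges of probability $q$, which is the model of \cite{GRW}.
\end{remark}

\section{Performance Comparison}\label{sec:cmp}
Let $1/(g+1)<\alpha<1/g$. The expected number of cliques of size $g+1$ in $U_0$ is at most $K^{g+1}q^{g(g+1)}=o(K)$. The best clique cover therefore has asymptotic gain $g$ on this whole interval. For $g\ge2$, Corollary~\ref{cor:main} splits the interval at one point. Clique cover is asymptotically optimal among scalar linear deliveries when $1/\alpha\le g+1-1/g$, and is not when $1/\alpha>g+1-1/g$. Table~\ref{tab} lists the first cases.

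\begin{table}[t]
\centering
\caption{Asymptotic gains for $q=K^{-\alpha+o(1)}$. An arrow denotes the limit as $\alpha$ increases to the given value, taken after $K\to\infty$.}\label{tab}
\begin{tabular}{c|ccc}
\hline
$\alpha$ & Matching & Best clique cover & Best scalar linear delivery\\\hline
$[2/5,\,1/2)$ & 2 & 2 & 2\\
$\uparrow3/8$ & 2 & 2 & $7/3$\\
$\uparrow4/11$ & 2 & 2 & $5/2$\\
$[3/11,\,1/3)$ & 2 & 3 & 3\\
$\uparrow6/23$ & 2 & 3 & $7/2$\\
$[4/19,\,1/4)$ & 2 & 4 & 4\\\hline
\end{tabular}
\end{table}

\begin{remark}
The two theorems do not determine the gain for every $\alpha$. If $\alpha=\alpha_g(y)$ with $1/(k+1)<y\le1/k$, they place it between $g+1/(k+1)$ and $g+y$. The converse also does not cover larger fields, nonlinear delivery, or delivery that splits files. Finally, the results are asymptotic, and we make no claim about moderate $K$.
\end{remark}

\section{Conclusion}\label{sec:con}
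We examined how far the deliveries of \cite{SLB} can be improved for small caches, under the same placement and with scalar linear coding over fields of order $K^{o(1)}$. Matching is asymptotically optimal for $2/5\le\alpha<1/2$, and cliques of size $g$ are optimal for $g/(g^2+g-1)\le\alpha<1/g$. For larger caches, chains of overlapping messages do strictly better, and they reach each gain $g+1/k$ at the best possible exponent. The gain between consecutive thresholds remains open.

\appendices
\section{Proof of Proposition~\ref{pr:model}}\label{app:model}
A cache is looped with probability $q$ and lies outside $U_0$ with probability at most $K/N$. This proves the first claim. A cache stores $t$ given distinct files with probability at most $q^t$, and the caches are independent, which proves (a).

For (b), let each cache mark every file independently with probability $q/2$. If at most $M$ files are marked, the cache completes them uniformly at random to $M$ files. Otherwise, it draws a fresh uniform set of $M$ files. By symmetry, the resulting set is uniform. By the Chernoff bound, the second case occurs for some cache with probability at most $Ke^{-M/6}$. This is $o(1)$ because $M\ge K^{1-\alpha+o(1)}$.

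\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}
Put $\lambda=g+1-1/g$. We first show that any $v\ge1$ caches of a chain span at most
\begin{equation}\label{eq:dens}
\Big(\lambda+\frac1{gk}\Big)(v-1)=\frac{v-1}{\alpha_g(1/k)}
\end{equation}
of its required edges. Equality holds for the whole chain, so consider a proper subset.

Suppose that the subset omits cache $0$. Let $s\le g$ be the number of its caches in the first block that it meets. These send $s(s-1)\le g(s-1)$ edges within the subset, and every other cache sends at most $g$. The total is at most $g(v-1)\le\lambda(v-1)$.

Suppose that it contains cache $0$. Let $s_t$ be the number of its caches in block $t$, and let $p_t\in\{0,1\}$ indicate whether it contains cache $gt$. The number of edges is
\[
p_k+\sum_{t=1}^k\big[s_t(s_t+p_{t-1})-p_t\big].
\]
Each bracket is at most $\lambda s_t$. Indeed, it is at most $g(g+1)-1$ if $s_t=g$, and at most $gs_t$ otherwise. If $p_k=1$, then, as the subset is proper, some $t$ has $p_t=1$ and either $p_{t-1}=0$ or $s_t<g$. That bracket is at most $gs_t-1$. So the total is again at most $\lambda(v-1)$, and \eqref{eq:dens} follows.

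The rest is the standard packing argument of \cite{Ruc}. Work in the digraph of Proposition~\ref{pr:model}(b), and fix $\lceil\varepsilon K\rceil$ caches in $U_0$. Let $\mu$ be the expected number of labeled chains among them. Let $\bar\Delta$ be the expected number of ordered pairs of such chains, possibly equal, that share a required edge. Grouping the pairs by their number $v\ge2$ of common caches and using \eqref{eq:dens}, we get
\[
\bar\Delta/\mu^2=O\Big(\max_{2\le v\le gk+1}K^{-v}(q/2)^{-(v-1)/\alpha_g(1/k)}\Big)\le K^{-1-c}
\]
for a constant $c>0$ and large $K$. Janson's inequality \cite[Theorem~2.14]{JLR} bounds the probability of having no chain by $\exp(-\mu^2/(2\bar\Delta))$. A union bound over at most $2^K$ sets proves the first claim.

On this event, Algorithm~\ref{alg:chain} sends at most $kK/(gk+1)+\varepsilon K+(K-|U_0|)$ messages, and it never sends more than $K$. Taking expectations and letting $\varepsilon\to0$ completes the proof.

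\section{Lemmas on Linear Codes}\label{app:lem}
\begin{notation}
Logarithms written $\log$ are binary, $K$ is large, and $D=\lceil\log^3K\rceil$. The Hamming weight of a vector $v$ is $w(v)$. For a family $P$ of vectors, $w(P)$ is its total weight and $x(P)=w(P)-|P|$. The restriction of a space $V$ to the coordinates $Q$ is $V|_Q$, and $\supp V$ is the union of the supports of its vectors. An \emph{information set} of $V$ is a set of $\dim V$ coordinates on which restriction is injective.

A family of vectors has \emph{strength} $\gamma$ if deleting any $s$ of them lowers its rank by at most $s/\gamma$. This term also applies to the coordinates of $V$, viewed as functionals on $V$. A space $Y\subseteq\F^P$ is \emph{dense on $P$} if $|Q|\le D\dim Y|_Q$ for all $Q\subseteq P$.
\end{notation}

We use two theorems of Edmonds \cite{Edm1,Edm2}, for a positive integer $t$. A family in which every subfamily $Q$ has $|Q|\le t\rank Q$ can be partitioned into $t$ independent sets. A family of strength $t$ contains $t$ disjoint bases of its span. We also use Shannon codes: if objects have positive masses with sum $\Sigma$, then some prefix-free code gives each object of mass $\pi$ at most $\log(\Sigma/\pi)+1$ bits.

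The first lemma is the greedy argument of \cite[Lemma~4]{GRW}.

\begin{lemma}\label{lem:info}
Let the coordinates of $V$ have strength $\gamma$ and carry nonnegative costs. Then some information set has at most $1/\gamma$ of the total cost.
\end{lemma}
\begin{IEEEproof}
Choose the set greedily in order of increasing cost. The number of chosen coordinates with cost above $\tau$ equals the loss of rank on deleting all coordinates with cost above $\tau$. This is at most $1/\gamma$ times their number. Integrate over $\tau\ge0$.
\end{IEEEproof}

The next lemma separates short relations from long ones. Its extraction of subcodes with small support is in the spirit of \cite{KPS}.

\begin{lemma}\label{lem:split}
Let $C$ be a finite family in $\F^\Omega$, where $|\Omega|\le K$. There are $S\subseteq C$ with $|S|\le2K/D$, and $P\subseteq\Omega$, such that
\begin{itemize}
\item[(i)] the space $Y$ of vectors in $\spn S$ that are supported in $P$ is dense on $P$;
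\item[(ii)] every $c\in C$ differs from some vector of $\spn S$ in at most $D$ coordinates outside $P$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Start with $S=P=\emptyset$, and write $Z=(\spn S)|_{\Omega\setminus P}$. We maintain (i) together with
\begin{itemize}
\item[(iii)] $|\supp Z'|>D\dim Z'$ for every nonzero subspace $Z'\subseteq Z$;
\item[(iv)] $|S|\le\dim Z+2|P|/D$.
\end{itemize}
If some $c$ violates (ii), add it to $S$. This enlarges $Z$ to a space $Z^+$ with one more dimension, and every vector in $Z^+\setminus Z$ has weight above $D$. Among the subspaces $Z'\subseteq Z^+$ that maximize $D\dim Z'-|\supp Z'|$, let $Z^*$ have the largest dimension. Add $Q^*=\supp Z^*$ to $P$.

By maximality, $Z^*$ contains all vectors of $Z^+$ supported in $Q^*$. Property (iii) holds again, since the preimage in $Z^+$ of a violating subspace would contradict the choice of $Z^*$.

For $Q_2\subseteq Q^*$, comparing $Z^*$ with its subspace that vanishes on $Q_2$ gives $|Q_2|\le D\dim Z^*|_{Q_2}$. The new space $Y$ contains the old one, which vanishes on $Q^*$, and it restricts to $Z^*$ on $Q^*$. Hence, for $Q_1$ in the old $P$, its restriction to $Q_1\cup Q_2$ has dimension at least $|Q_1|/D+|Q_2|/D$. This proves (i).

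If $Z^*\ne0$, the old (iii) shows that $Z^*\not\subseteq Z$, so $|Q^*|>D$. Applied to $Z^*\cap Z$, it also gives $|Q^*|\ge D(\dim Z^*-1)$. Thus $\dim Z^*\le2|Q^*|/D$ in all cases. The dimension of $Z$ changes by $1-\dim Z^*$, so (iv) is preserved.

The process stops, because members of $S$ satisfy (ii). At that point, (iii) gives $\dim Z\le|\Omega\setminus P|/D$, and (iv) gives $|S|\le2K/D$.
\end{IEEEproof}

A dense space of parity checks halves the cost of describing a sparse vector. The proof follows the usual proof of Rudin's inequality \cite{Rud}.

\begin{lemma}\label{lem:half}
Let $Y$ be dense on $P$, where $|P|\le K$, and let $\sigma$ be a linear functional on $Y$. The vectors $z\in\F^P$ with $\langle\eta,z\rangle=\sigma(\eta)$ for all $\eta\in Y$ have a prefix-free code in which $z$ has at most $w(z)\log(D|\F|\sqrt K)+3$ bits.
\end{lemma}
\begin{IEEEproof}
Put $\theta=1/(D|\F|\sqrt K)$. Let $\eta$ be uniform in $Y$, let $\psi$ be a nontrivial additive character of $\F$, and put $\xi_b=|\F|\mathbf1\{\eta_b=0\}-1$. Summing over the admissible $z$, we have
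\[
\sum_z\theta^{w(z)}=\E\Big[\psi(-\sigma(\eta))\prod_{b\in P}(1+\theta\xi_b)\Big]\le\E\prod_{b\in P}(1+\theta\xi_b).
\]
By Edmonds' partition theorem, $P$ splits into $D$ classes, within each of which the $\eta_b$ are independent and uniform. Since $\E\xi_b=0$ and $|D\theta\xi_b|\le K^{-1/2}$, we have $\E(1+\theta\xi_b)^D\le\E e^{D\theta\xi_b}\le1+1/K$. H\"older's inequality over the classes bounds the sum by $(1+1/K)^{|P|/D}\le e$. Use the Shannon code.
\end{IEEEproof}

For $V_0\subseteq\F^X$ and $W\subseteq X$, a \emph{$W$-atom} of $V_0$ is a minimal nonempty set of the form $\supp(v)\setminus W$ with $v\in V_0$. If $u\in V_0$, then $u|_{X\setminus W}$ is a sum of vectors of $V_0|_{X\setminus W}$ whose supports are $W$-atoms inside $\supp u$. To see this, repeatedly subtract such a vector so as to cancel a coordinate.

The last lemma says that, for a suitable small $W$, an atom is cheap to describe once one of its elements is known. It adapts the counting of minimal fragments in \cite{ALWZ,PP}.

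\begin{lemma}\label{lem:atom}
Let $|X|\le K$. For each triple $(V_0,W,j)$ there is a prefix-free code for the $W$-atoms of $V_0$ that contain $j$, such that the following holds. Given any finite list of pairs $(V_c,u_c)$ with $u_c\in V_c\subseteq\F^X$, there are $W\subseteq X$ and numbers $\ell_c\ge0$ with
\[
|W|\le6K/D,\qquad\sum_c\ell_c=O(\log D)\sum_cw(u_c),
\]
for which every $W$-atom $T\subseteq\supp u_c$ of $V_c$ has at most $\ell_c$ bits in the code of $(V_c,W,j)$, for every $j\in T$.
\end{lemma}
\begin{IEEEproof}
Let $\Pi_j(Z)$ be the intersection of the supports of all $v\in V_0$ with $j\in\supp v\subseteq Z$, when such $v$ exist. A $W$-atom $T\ni j$ satisfies $T\subseteq\Pi_j(W\cup T)$ by minimality. Give it mass $D^{-|T|}2^{-|\Pi_j(W\cup T)|}$, let $\Sigma_j$ be the sum of these masses, and use the Shannon code.

Draw $\delta$ uniformly from $[1/D,2/D]$, and put each coordinate in $W$ independently with probability $\delta$. For fixed $\delta$, write $\nu$ for the law of $W$. If $T$ is disjoint from $W$, then $\nu(W)D^{-|T|}\le\nu(W\cup T)$. The substitution $Z=W\cup T$ therefore gives
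\begin{equation}\label{eq:kraft}
\E\Sigma_j\le\sum_Z\nu(Z)\sum_{T\subseteq\Pi_j(Z)}2^{-|\Pi_j(Z)|}\le1,
\end{equation}
where the sum is over the $Z$ for which $\Pi_j(Z)$ is defined.

Fix a pair $(V_0,u)$ of the list, and let $S=\supp u$. If $u=0$, take $\ell=0$. Otherwise, define
\[
f(W)=\dim\{v|_S:\ v\in V_0,\ \supp v\subseteq S\cup W\},\qquad
I(W)=\{i\in W:\ f(W\setminus\{i\})<f(W)\}.
\]
The function $f$ is increasing and takes integer values between $0$ and $|S|$. Differentiating the product measure (the Margulis--Russo formula) gives $\E_\delta|I(W)|\le\delta\frac{d}{d\delta}\E_\delta f(W)$. Averaging over $\delta$ yields $\E|I(W)|\le2|S|$.

Let $T\subseteq S$ be a $W$-atom, say $T=\supp(v)\setminus W$, and let $j\in T$. If $i\in W\setminus(S\cup I(W))$, then some $v'\in V_0$ supported in $(S\cup W)\setminus\{i\}$ agrees with $v$ on $S$. This $v'$ is supported in $W\cup T$, is nonzero at $j$, and vanishes at $i$. Hence $\Pi_j(W\cup T)\subseteq S\cup I(W)$, and the codeword of $T$ has at most
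\[
\ell=1+\sum_{j\in S}\log(1+\Sigma_j)+|S|\log D+|S|+|I(W)|
\]
bits. By \eqref{eq:kraft} and Jensen's inequality, $\E\ell=O(|S|\log D)$. By Markov's inequality, there is an outcome in which neither $|W|$ nor $\sum_c\ell_c$ exceeds three times its mean.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:con}}\label{app:con}
Put
\[
a=\frac1{\alpha_g(y)}=g+1-\frac{1-y}{g},
\]
so that $1/a<\alpha$. Fix constants $\gamma>\gamma_1>g+y$ and $\varepsilon>0$, and condition on the requests. Implied constants may depend on these parameters. All error terms are uniform over the placement and the requests.

A \emph{decoding matrix} on $U\subseteq U_0$ is a matrix $A\in\F^{U\times U}$ with nonzero diagonal entries, whose nonzero off-diagonal entries lie on edges of $\mathcal D$. We shall prove that, with probability $1-o(1)$, every decoding matrix satisfies
\begin{equation}\label{eq:goal}
|U|-\gamma\rank A<2\varepsilon K.
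\end{equation}

This implies the theorem. For each unlooped cache, some combination of the messages has coefficient $1$ on its request and otherwise involves only files that it stores. If there were none, linear duality would give two libraries that differ in its request and look the same to it. Take these combinations for the unlooped caches in $U_0$, and keep the coefficients of the files that these caches request. The result is a decoding matrix of rank at most $R^*$. Proposition~\ref{pr:model} and \eqref{eq:goal} then give $\E(R^*)\ge(1-2\varepsilon-o(1))K/\gamma$. Let $\varepsilon\to0$ and $\gamma\downarrow g+y$.

From now on, suppose that \eqref{eq:goal} fails for some matrix. We find a set of edges of $\mathcal D$ with a short description.

\subsection{An Extremal Matrix}
Let $\kappa=\varepsilon K/(3\ln K)$, and let $m(A)$ be the number of nonzero entries of $A$. Choose a decoding matrix $A$, on a set $U$, that maximizes
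\[
|U|-\gamma\rank A-\kappa\ln(1+m(A)).
\]
Write $n=|U|$ and $m=m(A)$, and let $m_c$ be the weight of row $c$. Since $\kappa\ln(1+m(A))$ always lies in $[0,\varepsilon K]$, we have
\begin{equation}\label{eq:size}
m\ge n\ge\gamma\rank A+\varepsilon K.
\end{equation}
For any decoding matrix $A'$ on a subset $U\setminus S$, maximality gives
\[
\gamma(\rank A-\rank A')+\kappa\ln\frac{1+m}{1+m(A')}\le|S|.
\]
Take $A'$ to be a principal submatrix. Deleting only the rows in $S$, or only the columns in $S$, leaves rank at least $\rank A'$. Hence, both the rows and the columns of $A$ have strength $\gamma$.

Using $\ln t\ge1-1/t$, we also find that every $A'$ as above with $\rank A'\le\rank A$ satisfies
\begin{equation}\label{eq:stabA}
m(A')\ge m-\omega|S|,\qquad\omega:=\frac{1+m}{\kappa}=O\Big(\frac{m\log K}{K}\Big).
\end{equation}
Deleting one cache shows that $m_c\le\omega$. Deleting the columns in the support of a row lowers the rank, so $m_c\ge\gamma$. Thus $3\le m_c\le\omega$.

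\subsection{A Stable Basis}
For $X\subseteq U$, let $r_X$ be the dimension of the row space of $A$ restricted to $X$. Let $\mu_X$ be the least total weight of a spanning family of that space. Put $\Lambda=m\log^2K/K$, and choose $X$ to minimize
\[
\mu_X+\Lambda\big(|U\setminus X|-\gamma_1(r_U-r_X)\big).
\]
The value at $X=U$ is at most $m$, and $r_U-r_X\le|U\setminus X|/\gamma$. Therefore
\begin{equation}\label{eq:X}
|U\setminus X|=O(K/\log^2K).
\end{equation}
For $W\subseteq X$, minimality gives
\[
(\mu_X-\mu_{X\setminus W})+\Lambda\gamma_1(r_X-r_{X\setminus W})\le\Lambda|W|,
\]
and both terms on the left are nonnegative.

Let $V\subseteq\F^X$ be the restricted row space, let $r=\dim V$, and let $B$ be a basis of $V$ of least total weight. From now on, a \emph{row} is one of the $n$ rows of $A$ restricted to $X$, so that $w(c)\le m_c$. We have the following properties.
\begin{itemize}
\item[(V1)] The rows span $V$ and have strength $\gamma$, since restriction does not increase the codimension of a subspace.
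\item[(V2)] The coordinates of $V$ have strength $\gamma_1>g$. In particular, nonzero vectors of $V$ have weight at least $g+1$, and $x(P)\ge g|P|$ for all $P\subseteq B$.
\item[(V3)] Every spanning family of $V|_{X\setminus W}$ has total weight at least $w(B)-\Lambda|W|$.
\item[(V4)] We have $w(B)\le m$. Also, $w(b)\le\omega$ for each $b\in B$, since $b$ can be exchanged for some row.
\end{itemize}

\subsection{Ordering the Basis}
By (V1) and Edmonds' packing theorem, the rows contain disjoint bases $I_1,\ldots,I_g$ of $V$. Let $C_0$ consist of the other $n-gr$ rows.

We select vectors in $L=\lceil\sqrt{\log K}\rceil$ rounds. Round $s$ uses a family $C_{s-1}$ of rows, selects a few of them together with a set $B_s\subseteq B$, and defines $C_s$. The \emph{known space} is the span of all vectors selected so far. Let $\Omega=B\setminus(B_1\cup\cdots\cup B_{s-1})$.

\emph{Long relations.} Expand the rows of $C_{s-1}$ in the basis $B$, keep their coefficients on $\Omega$, and apply Lemma~\ref{lem:split}. This gives $S_s\subseteq C_{s-1}$ and $P_s\subseteq\Omega$. Select $S_s$ and then $P_s$. By part (ii) of the lemma, each $c\in C_{s-1}$ is now a vector of the known space plus $\sum_{b\in E_c}\lambda_{c,b}b$. Here $E_c\subseteq\Omega\setminus P_s$, $|E_c|\le D$, and all $\lambda_{c,b}\ne0$.

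\emph{Short relations.} Next, perform $D$ batches. At the start of a batch, let $F_c$ be the unselected part of $E_c$. Take a maximal family of rows $c\in C_{s-1}$ whose sets $F_c$ are nonempty and pairwise disjoint. Call these rows \emph{links}, and select their sets $F_c$. For a link $c$, keep the notation $F_c$ for this set, and let $V_c$ be the known space at the start of its batch. Then
\begin{equation}\label{eq:u}
u_c:=c-\sum_{b\in F_c}\lambda_{c,b}b\ \in V_c.
\end{equation}
By maximality, each batch selects an element of every $E_c$ that is not yet exhausted. After $D$ batches, the known space therefore contains $C_{s-1}$. Let $Q_s$ be the disjoint union of the sets $F_c$ over the links of this round, and put $B_s=P_s\cup Q_s$.

\emph{Exchange.} We maintain that, for each $i$, the rows of $I_i$ outside $C_1\cup\cdots\cup C_{s-1}$ have an invertible coefficient matrix on $\Omega$. Apply the Laplace expansion to its determinant along the columns $B_s$. A nonzero term gives a subset $C_{s,i}$ of these rows that is invertible on $B_s$, and whose complement is invertible on $\Omega\setminus B_s$. In particular,
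\begin{equation}\label{eq:exch}
C_{s,i}\cup(B\setminus B_s)\ \text{is a basis of }V.
\end{equation}
Put $C_s=\bigcup_iC_{s,i}$. This ends the round.

After the last round, let $B_{L+1}$ be the rest of $B$, and let $C_{L+1,i}$ be the rest of $I_i$. Then \eqref{eq:exch} also holds for $s=L+1$.

The set $B_{L+1}$ is small. Let $k_s=r-|B_1|-\cdots-|B_s|$. After round $s$, the known space has codimension at least $k_s-2LK/D$. It contains $C_0,\ldots,C_{s-1}$, which comprise all but $gk_{s-1}$ of the rows. By (V1),
\[
k_s\le(g/\gamma)k_{s-1}+2LK/D.
\]
Since $g/\gamma<1$, we obtain $k_L\le(g/\gamma)^LK+O(LK/D)=O(K/\log^2K)$. All rows and all vectors of $B$ have weight at most $\omega$, so
\begin{equation}\label{eq:small}
w(B_{L+1})+\sum_{s=1}^Lw(S_s)=O(m/\log K).
\end{equation}

\subsection{Choosing the Atoms}
For each round $s$, apply Lemma~\ref{lem:atom} to the pairs $(V_c,u_c)$ of its links, and call the resulting set $W_s$. We choose for each such link a set $T_c\subseteq\supp u_c$ that is either empty or a $W_s$-atom of $V_c$. Put $t_c=\max(|T_c|,2)$ for links, and $t_c=m_c$ for all other rows. We claim that the choice can be made so that
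\begin{equation}\label{eq:t}
\sum_ct_c\ge g\,w(B)+2(n-gr)-o(m).
\end{equation}

Take $T_c=\emptyset$ for the links in $C_0$. The rows of $C_0$ contribute at least $2(n-gr)$.

Next, fix $1\le s\le L+1$ and $1\le i\le g$. The links in $C_{s,i}$ belong to round $s+1$. Write $W=W_{s+1}$, with $W=\emptyset$ if $s\ge L$, in which case there are no such links. Replace each link $c$ in \eqref{eq:exch} by $u_c$. The family remains a basis, because $F_c\subseteq B\setminus B_s$.

Restrict this family to $X\setminus W$, and write each $u_c|_{X\setminus W}$ as a sum of vectors supported on atoms. In a spanning family, a member that is a sum can be replaced by one of its summands without losing the span, or dropped if the sum is empty. Do this for one link at a time, and let $T_c$ be the support of the chosen summand. The resulting family spans $V|_{X\setminus W}$ and has weight at most $w(B)-w(B_s)+\sum_{c\in C_{s,i}}t_c$. By (V3),
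\[
\sum_{c\in C_{s,i}}t_c\ge w(B_s)-\Lambda|W|=w(B_s)-O(m/\log K).
\]
Summing over the $g(L+1)$ pairs $(s,i)$ proves \eqref{eq:t}.

Finally, reset $T_c$ to $\emptyset$ whenever $|T_c|=1$. This does not change $t_c$.

\subsection{Describing the Row Space}
We now describe $V$ to a reader who knows only $K$ and $\F$. A \emph{pointer} is $\log K$ bits, the cost of naming one coordinate. We count pointers and treat the rest as overhead. The overhead of round $s$ will be $O(m\log D)$ bits, plus the cost of $O(w(B_s)+\sum_{c\in C_{s-1}}m_c)$ field elements. Over all rounds, this amounts to
\[
O(Lm\log D+m\log|\F|)=o(m\log K)
\]
bits. It covers rounding and the markers that make the description prefix-free. By \eqref{eq:size}, it also covers a bounded number of arbitrary subsets of $\{1,\ldots,K\}$ in each round. The vectors in $B_{L+1}$ and in the sets $S_s$ are written out entry by entry when their turn comes. By \eqref{eq:small}, they cost $O(m)$ bits altogether.

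We use one further saving. Suppose that at most $K$ items carry labels from a set of size at most $DK$, and are listed in order of their labels. Then all the labels together cost $O(K\log D)$ bits, since there are at most $\binom{DK+K}{K}$ possible multisets. In particular, label each nonzero vector by the first coordinate of its support. A set $P$ of such vectors then costs only $x(P)$ pointers.

The description starts with $X$ and two disjoint information sets $J_1,J_2$ of $V$. These exist by (V2) and Edmonds' packing theorem. In round $s$, we give $S_s$, then $P_s$, and then $Q_s$. The reader can thus keep track of the known space.

\emph{The set $P_s$.} Give each coordinate a cost equal to the number of vectors of $P_s$ that are nonzero there. By Lemma~\ref{lem:info}, there is an information set $J$ of $V$ on which $P_s$ has total weight $w_J\le w(P_s)/\gamma_1$. Give $J$ and the vectors $b|_J$, $b\in P_s$. These are nonzero, so they cost $w_J-|P_s|$ pointers.

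Let $V_0$ be the known space just before $P_s$ is selected. Since restriction to $J$ is injective on $V$, the reader can compute
\[
Y=\Big\{\eta\in\F^{P_s}:\ \sum_{b\in P_s}\eta_bb\in V_0\Big\}
\]
from $V_0$ and the vectors $b|_J$. For the same reason, the reader can compute the whole vector $\sum_b\eta_bb$ for each $\eta\in Y$. The space $Y$ contains the space in Lemma~\ref{lem:split}(i), so it is dense on $P_s$.

For $j\in X\setminus J$, the reader therefore knows the inner products of the column $(b_j)_{b\in P_s}$ with all $\eta\in Y$. By Lemma~\ref{lem:half}, this column costs half a pointer per nonzero entry. The number of pointers for $P_s$ is thus
\[
h'_s\le w_J-|P_s|+\frac{w(P_s)-w_J}{2}\le\frac12\Big(1+\frac1{\gamma_1}\Big)x(P_s).
\]
We have $\frac a2(1+1/\gamma_1)\le g$. For $g\ge3$, the left side is at most $(g+1)^2/(2g)\le g$. For $g=2$, it is at most $(5+y)(3+y)/(4(2+y))$, which is at most $2$ because $y^2\le1$. Hence
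\begin{equation}\label{eq:long}
a\,h'_s\le g\,x(P_s).
\end{equation}

\emph{The set $Q_s$.} We use whichever of two descriptions has fewer pointers. The first lists $Q_s$ directly, with $x(Q_s)$ pointers.

The second gives $W_s$ and then goes through the links. Each link has one distinguished coordinate, its \emph{anchor}. We list the links in order of the label (batch number, anchor), so that the anchors need no pointers. When a link $c$ is reached, the reader knows $V_c$, and we give the following.
\begin{enumerate}
\item If $T_c\ne\emptyset$, the anchor is an element of $T_c$, and $T_c$ is given by the code of Lemma~\ref{lem:atom}. Since $w(u_c)\le m_c+w(F_c)$, these codewords fit within the overhead.
\item For one of the sets $J_i$, $i\in\{1,2\}$, the set $(J_i\cap\supp u_c)\setminus T_c$ has at most $(w(u_c)-|T_c|)/2$ elements. Give $i$, pointers to these elements, and the values of $u_c$ on them and on $T_c$. This determines $u_c|_{J_i}$, and hence $u_c\in V_c$.
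\item Give pointers to the coordinates outside $\supp u_c$ at which some $b\in F_c$ is nonzero. By \eqref{eq:u}, at least two members of $F_c\cup\{c\}$ are nonzero at each such coordinate. At least one is nonzero at each coordinate of $\supp u_c$. So this takes at most $(w(F_c)+m_c-w(u_c))/2$ pointers.
\item The reader now has a set of at most $w(F_c)+m_c$ coordinates that supports all of $F_c$. For each of them, list the vectors of $F_c$ that are nonzero there, and their values. Since $|F_c|\le D$, this is overhead.
\end{enumerate}
The link uses at most $(w(F_c)+m_c-|T_c|)/2$ pointers. If $T_c=\emptyset$, then at least one pointer occurs in item 2 or 3, and we let the anchor replace it. In both cases, the link uses at most $(w(F_c)+m_c-t_c)/2$ pointers.

Let $\Delta_s$ be the sum of $m_c-t_c$ over the links of round $s$. The number $h''_s$ of pointers for $Q_s$ satisfies both
\[
h''_s\le x(Q_s)\qquad\text{and}\qquad2h''_s\le x(Q_s)+|Q_s|+\Delta_s.
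\]
Add $a-2\ge0$ times the first inequality to the second. Using $x(Q_s)\ge g|Q_s|$ from (V2), we get
\begin{equation}\label{eq:short}
a\,h''_s\le g\,x(Q_s)-\frac{1-y}{g}\,x(Q_s)+|Q_s|+\Delta_s\le g\,x(Q_s)+y|Q_s|+\Delta_s.
\end{equation}

After the last round and $B_{L+1}$, the reader knows $V$. Let $h$ be the total number of pointers. Since $\sum_s\Delta_s=m-\sum_ct_c$, the bounds \eqref{eq:t}, \eqref{eq:long} and \eqref{eq:short} give
\begin{align}
a\,h&\le g\,(w(B)-r)+yr+m-g\,w(B)-2(n-gr)+o(m)\nonumber\\
&=(m-n)-\big(n-(g+y)r\big)+o(m)\nonumber\\
&\le m-n+o(m).\label{eq:h}
\end{align}
The last step uses \eqref{eq:size} and $r\le\rank A$.

\subsection{The Union Bound}
Apply Lemma~\ref{lem:atom} once more, to the pairs $(V,c)$ for all rows $c$, and give the resulting set $W$. For each $i\in X\setminus W$, row $i$ is nonzero at coordinate $i$. Its support therefore contains a $W$-atom $T'_i$ of $V$ with $i\in T'_i$. Give these atoms in order of $i$, using the codes of $(V,W,i)$. This costs $O(m\log D)$ bits. The reader now knows
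\[
\mathcal E=\{(i,j):\ i\in X\setminus W,\ j\in T'_i\setminus\{i\}\},
\]
which is a set of edges of $\mathcal D$ within $U_0$.

Choose vectors of $V|_{X\setminus W}$ with the supports $T'_i$. They form a decoding matrix on $X\setminus W$ of rank at most $r$. By \eqref{eq:stabA} and \eqref{eq:X}, it has at least $m-o(m)$ nonzero entries. Hence $|\mathcal E|\ge m-n-o(m)$. Since $m\ge3n$, we have $|\mathcal E|\ge m/2\ge\varepsilon K/2$ for large $K$.

Fix $\beta$ with $1/a<\beta<\alpha$. By \eqref{eq:h}, the whole description has at most $\beta|\mathcal E|\log K$ bits for large $K$. Its rules depend only on $K$ and $\F$. Let $\mathfrak E$ be the family of all edge sets $\mathcal E$ within $U_0$ that have at least $\varepsilon K/2$ edges and a description of at most $\beta|\mathcal E|\log K$ bits. This family does not depend on the placement, and Kraft's inequality gives $\sum_{\mathcal E\in\mathfrak E}K^{-\beta|\mathcal E|}\le1$.

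We have shown that $\mathcal D$ contains a member of $\mathfrak E$ whenever \eqref{eq:goal} fails. By Proposition~\ref{pr:model}(a), this event has probability at most
\[
\sum_{\mathcal E\in\mathfrak E}q^{|\mathcal E|}\le\big(qK^\beta\big)^{\varepsilon K/2}=o(1).
\]
This proves \eqref{eq:goal}, and with it Theorem~\ref{th:con}.

\end{document}
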